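# Sharp sample thresholds for mixtures of many Gaussians with random or orthogonal centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a mixture of spherical Gaussians is a standard application of orthogonal tensor decomposition, yet the number of samples it requires is not known when there are many overlapping components. Here we find this number, including its leading constant, for $k\to\infty$ equally weighted unit-variance components in dimension $d\ge\log^4k$. The centers are independent isotropic Gaussian vectors of mean squared length $2\nu\log k$, with $\nu\neq1$ fixed and known.

For $\nu<1$ the optimal error drops from trivial to zero at $d\,k^{e(\nu)+o(1)}$ samples, where $e(\nu)=2-2\nu$ for $\nu\le1/3$ and $e(\nu)=(1+\nu)^2/(4\nu)$ otherwise. If the centers are instead exactly orthogonal, this threshold is multiplied by $1-(k+1)/(2d)$, and a search over orthogonal matrices attains it. For independent centers with $\nu>1$, the error jumps at an explicit sample size from trivial to the error obtained with known labels. The results are statistical: our estimators take exponential time.

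## 1 Introduction

Spherical Gaussian mixtures can be learned by orthogonally decomposing a third moment tensor (Hsu & Kakade, 2013; Anandkumar et al., 2014). Shalit & Chechik (2013) proposed to find all the factors together, by optimizing over the orthogonal matrices with Givens rotations. They tested this on mixtures with Gaussian random centers, and plotted accuracy against the number of samples. For large samples, joint optimization did better than extracting one factor at a time.

Their experiment raises two questions that do not depend on the optimizer. At what sample size can the centers be learned at all? And how many samples are saved by using orthogonality?

For many components, the first question is understood mainly when the components are far apart. Separation $C\sqrt{\log k}$ with a large constant $C$ allows polynomially many samples (Regev & Vijayaraghavan, 2017), and in fact $\tilde O(kd)$ samples (Kwon & Caramanis, 2020). The closest work to ours is by Romanov, Bendory & Ordentlich (2022). For random centers on a sphere, they showed that the critical separation is given by the capacity of the Gaussian channel. With less separation, the sample size exceeds that of the labeled problem by a diverging factor, whose order they did not determine.

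In this paper we answer both questions for equal weights, separation of order $\sqrt{\log k}$, and $d\ge\log^4k$. For overlapping components the missing factor is a power of $k$. We find the power, the logarithmic corrections and the constant.

We start by constructing a test of whether a given direction is a center. In Section 3 we show that this test is optimal for independent centers. Sections 4 and 5 treat two further cases: (1) orthogonal centers, where testing a full orthogonal matrix halves the sample size; (2) separated centers, where we also find the threshold for clustering.

## 2 Testing a direction against a mixture

### 2.1 The model and the loss

Let $U=[u_1\dots u_k]\in\mathbb R^{d\times k}$. We observe $Y=(y_1,\dots,y_n)$, where
$$y_t=a\,u_{\sigma_t}+g_t .$$
The labels $\sigma_t$ are uniform on $[k]$, the $g_t$ are $N(0,I_d)$, and all are independent. Throughout the paper,
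$$k\to\infty,\qquad d\ge\log^4k,\qquad \Delta:=a^2=2\nu\log k,\tag{1}$$
with $\nu>0$ fixed. The values of $k$ and $a$ are known. We say that the centers are *independent* if the $u_i$ are i.i.d. $N(0,I_d/d)$.

A sample has projection about $\sqrt{2\nu\log k}$ on its own $u_i$, and about $\sqrt{2\log k}$ on the best of the others. Thus for $\nu<1$ the labels remain ambiguous even when the centers are known.

**Definition 1.** The loss of an estimate $\hat U$ is
$$\operatorname{err}(\hat U,U)=\min_\pi\frac1k\sum_{i=1}^k|\hat u_{\pi(i)}-u_i|^2,$$
where $\pi$ ranges over permutations. For independent centers, $R(n)$ is the least expected loss of any estimator.

The estimate $\hat U=0$ shows that $R(n)\le1$. We will use two small parameters,
$$\eta=(\log\Delta)^{-2},\qquad \chi=\Delta^{-4/3}.$$

**Definition 2.** $U$ is *incoherent* if all entries of $U^TU-I$ lie in $[-\chi,\chi]$.

Independent centers fail to be incoherent with probability at most $2k^2e^{-d\chi^2/8}$, which is smaller than any power of $1/k$.

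### 2.2 The information carried by one center

Relative to a standard Gaussian, one component contributes the density
$$z(x)=k^{-1}e^{ax-\Delta/2}$$
along its own direction. With $g\sim N(0,1)$ and $\phi(x)=(1+x)\log(1+x)-x$, define
$$J=\mathbb E\,\phi(z(g)),\qquad n_*=\frac{d\log\Delta}{2J}.\tag{2}$$
Here $J$ measures the evidence for one center in one sample. The evidence is visible only from directions within about $\Delta^{-1/2}$ of that center, and naming such a direction takes about $\frac d2\log\Delta$ nats.

**Lemma 1.** *Let $0<\nu<1$ and $\theta=(1+\nu)/(2\nu)$. Then*
$$n_*\sim d\log\log k\cdot\begin{cases}k^{2-2\nu},&\nu<1/3,\\ 2k^{4/3},&\nu=1/3,\\ \sqrt{\nu/\pi}\;\theta(\theta-1)\sin(\pi(\theta-1))\;k^{(1+\nu)^2/(4\nu)}\sqrt{\log k},&\nu>1/3.\end{cases}$$

The exponent of $kJ$ is a soft covering exponent, as studied in information theory (Hayashi, 2006; Bastani Parizi et al., 2017). Our contribution is to show that it governs learning.

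### 2.3 The projection test

The natural score for a projection $x$ is $\log(1+z(x))$, a smoothed threshold function. The other $k-1$ centers can bias this score by much more than $J$. We remove the bias by subtracting the low-degree Hermite part of $z$. Let
$$m=2\Big\lceil\frac{\log k}{\log\Delta}\Big\rceil,\qquad h(x)=\frac1k\sum_{p=0}^m\frac{a^p}{p!}\mathrm{He}_p(x),$$
$$s(x)=\log\big(1+\min(z(x),\Delta)\big)-h(x)\mathbf 1_{|h(x)|\le1}.$$

**Definition 3.** A unit vector $v$ *passes* if
$$\sum_{t=1}^n s(\langle v,y_t\rangle)\ge(1-4\eta)nJ.$$
It is *near* if $\max_l\langle v,u_l\rangle\ge1-\eta/\Delta$, and *far* if $\max_l\langle v,u_l\rangle\le1-1/(\eta\Delta)$.

**Lemma 2.** *Let $0<\nu<1$, and let $n/n_*$ stay bounded away from $0$ and $\infty$. For large $k$ and every incoherent $U$:*

1. *A fixed far vector passes with probability at most $e^{-(1-5\eta)nJ}$.*
2. *Any $b\le k$ fixed orthonormal far vectors all pass with probability at most $e^{-(b-5\eta k)nJ}$.*
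3. *A fixed near vector passes with probability at least $1-\eta$.*

> **Algorithm 1** Testing one direction at a time
>
> **Input:** Samples $Y$, parameters $k,a$.
> 1. Take a $\sqrt{\eta/\Delta}$-net of the unit sphere with at most $(3\sqrt{\Delta/\eta})^d$ points.
> 2. Choose a maximal $1$-separated set of net points that pass.
>
> **Output:** This set, truncated or padded with zeros to $k$ vectors.

## 3 Sample threshold for overlapping components

In this section we show that Algorithm 1 succeeds just above $n_*$, and that just below $n_*$ no estimator improves on $\hat U=0$. All proofs are given in the appendices.

**Theorem 1.** Threshold for independent centers

*Assume (1), with $0<\nu<1$, and fix $0<\varepsilon<1$.*

*(1) If $n\le(1-\varepsilon)n_*$, then $R(n)\to1$.*

*(2) With $\lceil(1+\varepsilon)n_*\rceil$ samples, the expected loss of Algorithm 1 tends to $0$ uniformly over incoherent $U$. In particular, $R(n)\to0$ if $n\ge(1+\varepsilon)n_*$.*

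For example, if $k=d$ and $\nu=1/2$, the threshold is $d^{17/8+o(1)}$. For comparison, the third moment along a center is of order $a^3/k$, while its sampling error over all directions is at least of order $\sqrt{d/n}$. This heuristic count suggests that third-moment objectives need $d^{3-o(1)}$ samples.

The lower bound uses the same test as the algorithm. A center drawn from the posterior must pass, and passing costs $nJ$ nats. The next lemma shows that this uses up the information available per center. None remains to pay for correlation with a true center.

**Lemma 3.** *Let $0<\nu<1$. For independent centers, and for any distribution on matrices with orthonormal columns, the mutual information satisfies $I(U;Y)\le(1+\eta)\,knJ$ for large $k$.*

A drop of this kind is called an all-or-nothing transition. It is known in sparse regression (Reeves et al., 2019) and sparse tensor PCA (Niles-Weed & Zadik, 2020). Studying a posterior draw through properties of the planted solution follows Achlioptas & Coja-Oghlan (2008).

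## 4 Orthogonal centers

We now assume that $k\le d$ and $U^TU=I_k$, and call such a matrix a *frame*. The frames form a manifold of dimension
$$D=kd-k(k+1)/2.$$
For $k=d$ this is the orthogonal group $\mathcal O_d$.

Shalit & Chechik (2013) maximize a sum of single-column scores over $\mathcal O_d$. We do the same, scoring each column by whether it passes.

> **Algorithm 2** Testing a whole frame
>
> **Input:** Samples $Y$, parameters $k,a$.
> 1. Draw $M=\lceil2k(14\sqrt\Delta/\eta)^D\rceil$ independent uniform frames.
> 2. Count the columns that pass in each frame.
>
> **Output:** A frame with the largest count.

**Theorem 2.** Threshold for orthogonal centers

*Assume (1), with $0<\nu<1$ and $k\le d$, and fix $0<\varepsilon<1$. Let*
$$n_\perp=\Big(1-\frac{k+1}{2d}\Big)n_* .$$

*(1) If $n\le(1-\varepsilon)n_\perp$ and $U$ is a uniform frame, every estimator has expected loss at least $1-o(1)$.*

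*(2) With $\lceil(1+\varepsilon)n_\perp\rceil$ samples, the expected loss of Algorithm 2 tends to $0$ uniformly over frames $U$.*

Thus $n_\perp$ is also the minimax threshold over frames. Independent centers are pairwise almost orthogonal, yet for $k=d$ they need twice as many samples as exactly orthogonal ones.

## 5 Separated components and clustering

For $\nu>1$, known centers determine almost all labels, so we can also ask when clustering becomes possible. For fixed $k$ and $n$ proportional to $d$, Lesieur et al. (2016) predicted the threshold by methods from statistical physics. Miolane (2017) proved formulas of this type for matrices of fixed rank. Banks et al. (2018) gave first and second moment bounds on the critical signal strength, which differ by a factor $\sqrt2$ for large $k$. They conjectured that the first moment bound is asymptotically correct. In all these results $k$ is fixed while $d\to\infty$.

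We define the *accuracy* of a partition of the samples into $k$ parts as the fraction of correct labels, after the best renaming of the parts.

**Theorem 3.** Threshold for clustering

*Assume (1), with $\nu>1$ and independent centers. Let $n\sim\tau kd/\Delta$ for a fixed $\tau>0$, and let $\tau_\nu$ be the positive solution of*
$$\log(1+\tau_\nu)=(1-1/\nu)\,\tau_\nu .$$

*(1) If $\tau<\tau_\nu$, then $R(n)\to1$, and every clustering method has expected accuracy $o(1)$.*

*(2) If $\tau>\tau_\nu$, then $R(n)\to1/(1+\tau)$, and expected accuracy $1-o(1)$ is attainable.*

The value $1/(1+\tau)$ is the optimal loss when all labels are given. Part (2) uses a first moment count, as in Banks et al., applied to single clusters. Part (1) turns the same count into a lower bound by an entropy argument. As $\nu\to\infty$ we have $\tau_\nu\sim2/\nu$. This is the value they conjectured, although their order of limits differs from ours.

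## 6 Conclusion

We found the sharp sample threshold for equally weighted spherical mixtures in the regime (1). The result covers independent centers for $\nu\ne1$, and orthogonal centers for $\nu<1$. For overlapping components the threshold is proportional to the number of free parameters, which quantifies the benefit of working over orthogonal matrices.

The constants are asymptotic and may be approached slowly. We have not treated $\nu=1$, unequal weights, or $k$ exponential in $d$. It is also open how close an efficient method, such as Givens coordinate ascent on the score $s$, can come to these thresholds.

## A Proofs of the lemmas of Sections 2 and 3

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters, and inequalities are asserted for large $k$. In this appendix $\nu<1$, and inside expectations $z$ stands for $z(g)$.

Since $\phi(x)/x^2$ decreases and $\phi(x)/x$ increases, we have
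$$\min(x,x^2)\le3\phi(x),\qquad x\log(1+x)\le2\phi(x),\qquad \phi(tx)\le t^2\phi(x)\quad(t\ge1).\tag{3}$$

**Proof of Lemma 1.** The variable $w=\log z$ is $N(-\theta\Delta,\Delta)$. Its density is
$$p_0\,e^{-\theta w-w^2/(2\Delta)},\qquad p_0=(2\pi\Delta)^{-1/2}k^{-(1+\nu)^2/(4\nu)}.\tag{4}$$
If $\nu>1/3$, then $1<\theta<2$. Monotone convergence and two integrations by parts give
$$\frac J{p_0}\to\int_0^\infty\frac{\phi(x)}{x^{\theta+1}}dx=\frac1{\theta(\theta-1)}\int_0^\infty\frac{x^{1-\theta}}{1+x}dx=\frac{\pi}{\theta(\theta-1)\sin(\pi(\theta-1))}.$$

If $\nu\le1/3$, tilt the law by $z^2$, whose mean is $k^{2\nu-2}$. Then $w$ becomes $N((2-\theta)\Delta,\Delta)$. The bounded function $\phi(e^w)e^{-2w}$ tends to $1/2$ at $-\infty$ and to $0$ at $+\infty$. Hence $Jk^{2-2\nu}$ tends to $1/2$ for $\nu<1/3$, and to $1/4$ for $\nu=1/3$. Substituting in (2) completes the proof. ∎

In particular $J=k^{-e(\nu)+o(1)}$, with $e(\nu)$ as in the abstract. We have $1<e(\nu)<2-\nu$; for $\nu>1/3$ the second inequality reads $(5\nu-1)(1-\nu)>0$. Therefore
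$$kJ\le k^{-c},\qquad k^2J\ge e^{(1/2+c)\Delta}.\tag{5}$$

**Proof of Lemma 2.** Write $\mathbb E_rf=\mathbb Ef(g+ar)$, $\bar z=\min(z,\Delta)$ and $\bar h=h\mathbf 1_{|h|\le1}$. For a unit vector $v$ put $r_l=\langle v,u_l\rangle$. Then one sample $y$ satisfies
$$\mathbb Ef(\langle v,y\rangle)=\frac1k\sum_l\mathbb E_{r_l}f.$$

*Step 1: the polynomial $h$.* We have $\mathrm{He}_p(x)=\mathbb E(x+\mathrm ig')^p$, with $g'$ standard normal. Put $\rho=m/\Delta$, which tends to $0$. Then
$$|h(x)|\le k^{-1}\rho^{-m}\,\mathbb Ee^{\rho a(|x|+|g'|)}.$$
Since $\rho^{-m}=e^{o(\Delta)}$, this gives
$$\mathbb E_rh^2\le k^{-2+o(1)}\quad\text{uniformly for }|r|\le2.\tag{6}$$
Also $\mathbb E_r\mathrm{He}_p=(ar)^p$, so
$$T(r):=\mathbb E_r(z-h)=\frac1k\sum_{p>m}\frac{(\Delta r)^p}{p!}.$$
As $m$ is even, (5) gives
$$|T(r)|\le k^{-1}r^m4^me^{\Delta/4}\le k^{-c}\,kJ\,r^m\qquad\text{for }|r|\le1/4.\tag{7}$$

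*Step 2: incoherence.* By Gershgorin's theorem, for every vector $x$ and index set $B$,
$$\sum_{l\in B}\langle x,u_l\rangle^2\le(1+|B|\chi)|x|^2.\tag{8}$$
The same argument for the vectors $u_l^{\otimes m/2}$ gives $\sum_lr_l^m\le(1+\chi)^{m/2}+k\chi^{m/2}$. Consequently,
$$\#\{l:|r_l|>1/4\}\le16,\qquad\sum_lr_l^m\le3.\tag{9}$$

*Step 3: far vectors.* Let $Q(r)=\mathbb E_re^s-1$. For $|x|\le1$ we have $e^{-x}\le1-x+x^2\le1+2|x|$. Also $\bar h^2-\bar h\le h^2-h$. Hence
$$e^s-1\le\bar z-h+h^2+2\bar z|\bar h|.$$
For $|r|\le1/4$ we use (5)–(7) and the identity $\mathbb E_r[z|h|]=k^{-1}e^{\Delta r}\mathbb E_{r+1}|h|$. They give
$$Q(r)\le k^{-c}J(1+kr^m).$$

For other $|r|\le2$ we use $Q(r)\le3G(r)+k^{-1+o(1)}$, where $G(r)=\mathbb E_r\bar z$ is increasing. Here $G(0)\le1/k$, and $G(1)=k\,\mathbb E[z\bar z]\le3\Delta kJ$ by (3). For $0\le r\le1$, Hölder's inequality and (5) give
$$G(r)=e^{\Delta r(1-r)/2}\,\mathbb E[\bar z(kz)^r]\le e^{\Delta(1-r)/2}G(1)^rG(0)^{1-r}\le3\Delta kJe^{-c\Delta(1-r)}.$$
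At $r=1-1/(\eta\Delta)$ this is $o(\eta kJ)$. So for any list of at most $k$ numbers in $[-2,\,1-1/(\eta\Delta)]$ that satisfies (9),
$$\sum_lQ(r_l)\le\eta kJ.\tag{10}$$

For far $v$ we obtain $\mathbb Ee^{s(\langle v,y\rangle)}\le e^{\eta J}$, and Markov's inequality proves part 1.

For orthonormal far $v_1,\dots,v_b$, the projections are independent given the label $l$. The list $(\langle v_i,u_l\rangle)_{i\le b}$ has sum of squares at most $1+\chi$, so it satisfies (9). By (10), $\mathbb E\prod_ie^{s(\langle v_i,y\rangle)}\le e^{\eta kJ}$. Markov's inequality proves part 2.

*Step 4: near vectors.* Suppose $r_1\ge1-\eta/\Delta$. Then $|v-u_1|^2\le1/\Delta$, and $|r_l|\le2\Delta^{-1/2}$ for $l\ne1$. By (8), at most $1/\chi$ indices have $\langle v-u_1,u_l\rangle^2>2\chi/\Delta$. All other $l\ne1$ have $|r_l|\le2\Delta^{-7/6}$. Thus
$$\frac1k\sum_{l\ne1}e^{2\Delta|r_l|}\le e^{4\Delta^{-1/6}}+\frac{e^{4\sqrt\Delta}}{\chi k}=1+o(\eta).\tag{11}$$

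Let $\lambda(x)=\log(1+\min(x,\Delta))$ and $\zeta(x)=x-\lambda(x)$. Both functions are nondecreasing, $\lambda$ is concave, and $\zeta(x)/x^2$ decreases. Both $\zeta(x)$ and $\lambda(x)^2$ are at most $\min(x,x^2)$.

Since $s\ge\lambda(z)-h-h^2$ and $z(g+ar)=e^{\Delta r}z(g)$, we have
$$\mathbb E_{r_l}s\ge T(r_l)-e^{2\Delta|r_l|}\mathbb E\zeta(z)-k^{-2+o(1)}\qquad(l\ne1),$$
$$\mathbb E_{r_1}s\ge(1-\eta)\,k\,\mathbb E[z\lambda(z)]-k^{-1+o(1)}.$$
Averaging over $l$, and using (3), (5), (7), (9) and (11),
$$\mathbb Es(\langle v,y\rangle)\ge\mathbb E[(1+z)\lambda(z)-z]-(2+o(1))\eta J.$$
The expectation on the right is at least $J-2\,\mathbb E[z\log^+(z/\Delta)]$. By (4), the subtracted term is at most $Cp_0\Delta^{1-\theta}$, while $J\ge cp_0$. As $\theta>1$, the mean score is at least $(1-3\eta)J$.

For the second moment we use $s^2\le2\lambda(z)^2+2h^2$. The labels $l\ne1$ contribute $O(J)$, by (3), (6) and (11). The label $l=1$ contributes $O(J\log\Delta)$, since $\lambda\le\log(1+\Delta)$ and $\mathbb E_{r_1}\lambda(z)\le2e^{\Delta\chi}kJ$. By Chebyshev's inequality, $v$ fails with probability at most
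$$\frac{C\log\Delta}{\eta^2nJ}\le\frac{C}{\eta^2d}\le\eta.\qquad∎$$

**Proof of Lemma 3.** The samples are independent given $U$, so it suffices to treat one sample $y$. We use a Laplace transform argument familiar from the random energy model (Derrida, 1981).

Let $z_1,\dots,z_k\ge0$ be i.i.d. with mean $1/k$. Put $L=\sum_iz_i$ and $J'=\mathbb E\phi(z_1)$. We claim that
$$\mathbb E[L\log L]\le(kJ'+k^{-10})\exp(300\,kJ'\log^2k).\tag{12}$$
Differentiating twice verifies the identity
$$\phi(x)=\int_0^\infty e^{-t}(e^{-tx}-1+tx)\frac{dt}{t^2},\qquad x\ge-1.$$
With $\kappa(t)=\mathbb E[e^{-tz_1}-1+tz_1]$, it gives
$$J'=\int_0^\infty e^{-t}\kappa(t)\frac{dt}{t^2},\qquad\mathbb E[L\log L]=\int_0^\infty(\mathbb Ee^{-tL}-e^{-t})\frac{dt}{t^2}.$$
By independence, $\mathbb Ee^{-tL}\le e^{-t+k\kappa(t)}$. Let $t_0=10\log k$. For $t\le t_0$ we use $e^{k\kappa}-1\le k\kappa e^{k\kappa}$, together with $\kappa(t)\le3t_0^2J'$ from (3). For $t>t_0$ we use $\mathbb Ee^{-tL}\le\mathbb Ee^{-t_0L}$. This proves (12).

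For orthonormal columns, $I(U;y)$ is at most the divergence of the mixture from $N(0,I_d)$. This divergence is $\mathbb E[L\log L]$ with the $z_i$ distributed as $z(g)$. So (5) and (12) prove the lemma in this case.

For independent centers, $y\sim N(0,(1+\Delta/d)I_d)$. Let $\ell(u,y)$ be the density of $N(au,I_d)$ relative to this law:
$$\log\ell=a\langle u,y\rangle-\frac\Delta2|u|^2+\frac d2\log\Big(1+\frac\Delta d\Big)-\frac{\Delta|y|^2}{2(d+\Delta)}.$$
Then $I(U;y)=\mathbb E_y\mathbb E_U[L\log L]$, where $z_i=\ell(u_i,y)/k$ and $U$ is drawn independently of $y$.

Fix $y$ with $\big||y|^2/d-1\big|\le\chi$, and put $g=\sqrt d\,\langle u_1,y\rangle/|y|$, which is standard normal. If $\big||u_1|^2-1\big|\le\chi$ and $|g|\le\Delta^{2/3}$, then
$$z_1=z(g)\,e^{O(\Delta^{-1/6})}.$$
These two conditions fail with probability at most $e^{-c\Delta^{4/3}}$, and $\mathbb E\ell^4\le k^C$. By (3) and the Cauchy–Schwarz inequality, $J'\le(1+o(\eta))J$. Now (12) gives $\mathbb E_U[L\log L]\le(1+o(\eta))kJ$.

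The remaining $y$ have probability at most $e^{-c\Delta^{4/3}}$. For them, convexity gives
$$\mathbb E_U[L\log L]\le\mathbb E_u[\ell\log\ell]\le\tfrac\Delta2(1+|y|^2/d).$$
Their contribution is therefore $o(\eta kJ)$. ∎

## B Proof of the theorem of Section 3

We first record three standard tools.

**Lemma 4.** *Let $X$ be a random matrix with $k$ columns and $\mathbb E\|X\|_F^2=k$. Let $X'$ be a conditionally independent copy given the data, and put*
$$\omega=\mathbb E\max_\pi\frac1k\sum_i\langle x_i',x_{\pi(i)}\rangle.$$
*Then every estimator of $X$ has expected loss at least $1-\omega$.*

*Proof.* Draw $p$ conditionally independent copies of $X$, and reorder the columns of each to match the estimate optimally. Let $\bar X$ be their average. The average minimizes the sum of squared distances to the copies, so the expected loss is at least
$$1-\frac1k\mathbb E\|\bar X\|_F^2\ge1-\frac1p-\frac{p-1}p\,\omega.$$
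Let $p\to\infty$. ∎

Second, for probability measures $P,P_0$ and a finite partition $\mathcal E$, the data processing inequality gives
$$\mathrm{KL}(P\|P_0)\ge\sum_{E\in\mathcal E}P(E)\log\frac1{P_0(E)}-\log|\mathcal E|.\tag{13}$$
Third, if $v$ is uniform on the unit sphere of $\mathbb R^q$, $|u|\le1$ and $0<t<1$, then
$$\Pr(\langle v,u\rangle\ge t)\le(1-t^2)^{(q-1)/2}.\tag{14}$$

**Proof of Theorem 1.** (1) Since $R$ is nonincreasing, we may take $n=\lfloor(1-\varepsilon)n_*\rfloor$. Note that $\eta nJ=o(d)$.

Draw $U'$ from the posterior given $Y$, and let $v=u_1'/|u_1'|$. Let $P$ be the joint law of $v$ and $(U,Y)$, and let $P_0$ be the product of these two marginals. The columns of $U$ are independent and play symmetric roles. Hence Lemma 3 gives
$$\mathrm{KL}(P\|P_0)=I(v;Y)\le\frac1kI(U;Y)\le nJ+o(d).$$

Fix $0<\delta<1$. Let $E_0$ be the event that $U$ is incoherent and $v$ passes. Let $E_1\subseteq E_0$ be the event that in addition $\max_l\langle v,u_l\rangle\ge\delta$.

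The pair $(U',Y)$ has the law of $(U,Y)$. When $U'$ is incoherent, $v$ is near with respect to $U'$. So Lemma 2 gives $P(E_0)\ge1-2\eta$.

Under $P_0$, the vector $v$ is uniform and independent of $(U,Y)$. For incoherent $U$, (14) bounds the probability that $v$ is not far by
$$k\Big(\frac4{\eta\Delta}\Big)^{(d-1)/2}=e^{-(1-o(1))n_*J}\le e^{-nJ-d}.$$
It also bounds the probability that $\max_l\langle v,u_l\rangle\ge\delta$ by $e^{-\delta^2d/3}$. Applying part 1 of Lemma 2 to far $v$, we obtain
$$P_0(E_0)\le e^{-nJ+o(d)},\qquad P_0(E_1)\le e^{-nJ-\delta^2d/4}.$$
Now (13), for the partition $\{E_1,\,E_0\setminus E_1,\,E_0^c\}$, gives
$$nJ+o(d)\ge(1-2\eta)nJ+\tfrac14\delta^2d\,P(E_1)-o(d).$$
Thus $P(E_1)\to0$ for every $\delta$, and $\max_l\langle u_1',u_l\rangle_+\to0$ in probability. The moments of $\max_l|u_l|$ are bounded, so the expectation tends to $0$ too. By symmetry $\omega\to0$, and Lemma 4 applies.

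(2) The net has at most $e^{(1+o(1))n_*J}$ points. By part 1 of Lemma 2, with probability $1-o(1)$ no far point passes. Every passing point is then within $o(1)$ of some $u_i$, while the $u_i$ are at mutual distance $\sqrt2+o(1)$. So the output has exactly one point close to each $u_i$ that is close to a passing point.

The net point closest to $u_i/|u_i|$ is near, so it passes with probability at least $1-\eta$. The loss is bounded for incoherent $U$, and hence its expectation is $o(1)$. For independent centers the loss has bounded second moment, so failure of incoherence contributes $o(1)$. ∎

## C Proof of the theorem of Section 4

Put $W=n_\perp J=\frac D{2k}\log\Delta$, which is of order $d\log\Delta$. We may take $n=\lfloor(1-\varepsilon)n_\perp\rfloor$ in part (1), so that Lemma 2 applies in both parts.

For a frame $V$, let $A$ be the set of columns that are not far. Let $F$ be the set of far columns that pass. Every passing column lies in $A\cup F$.

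Let $P_0$ be the law under which $V$ is a uniform frame independent of $(U,Y)$. Given $i-1$ of its columns, another column is uniform on the unit sphere of a subspace of dimension $d-i+1$. By (14), the probability that $b$ specified columns are all not far is at most
$$\prod_{i=1}^bk\Big(\frac2{\eta\Delta}\Big)^{(d-i)/2}\le e^{-(1-o(1))bW}.\tag{15}$$
Here we used $\sum_{i\le b}(d-i)\ge bD/k$. Combining this with part 2 of Lemma 2, each of the $3^k$ possible values of $(A,F)$ satisfies
$$P_0(A,F)\le\exp\big(-(1-o(1))|A|W-|F|nJ+o(kd)\big).\tag{16}$$
These bounds hold for every fixed frame $U$.

**Proof of Theorem 2.** (1) Let $P$ be the law under which $V$ is drawn from the posterior given $Y$. By Lemma 3,
$$\mathrm{KL}(P\|P_0)=I(U;Y)\le knJ+o(kd).$$
Since $(V,Y)$ has the law of $(U,Y)$, part 3 of Lemma 2 gives $\mathbb E_P(|A|+|F|)\ge(1-\eta)k$.

Fix $\delta>0$, and let $E$ be the event that $\max_\pi\sum_i\langle v_i,u_{\pi(i)}\rangle\ge\delta k$. We use the following concentration inequality (Meckes, 2019, Chapter 5). On either component of $\mathcal O_d$, $d\ge3$, a function that is $1$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cdt^2}$.

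For fixed $\pi$, our sum is $\sqrt k$-Lipschitz with mean zero. Therefore
$$P_0(E)\le k!\,e^{-c\delta^2kd}\le e^{-c\delta^2kd/2}.$$
Both $E$ and the event in (15) depend only on $(V,U)$. We bound their intersection using $\min(x,y)\le x^{1-\varepsilon/2}y^{\varepsilon/2}$, and then apply Lemma 2 as before. Since $nJ\le(1-\varepsilon)W$, we get
$$P_0(A,F,E)\le\exp\big(-(|A|+|F|)nJ-c\delta^2kd+o(kd)\big).$$
By (16), the same bound without the term $c\delta^2kd$ holds for $P_0(A,F,E^c)$. Applying (13) to these $2\cdot3^k$ events gives
$$knJ+o(kd)\ge(1-\eta)knJ+c\delta^2kd\,P(E)-o(kd).$$
So $P(E)\to0$ for every $\delta$, and Lemma 4 proves (1).

(2) We first bound the measure of a small ball of frames. Let $V_0$ consist of the first $k$ columns of $I_d$, and give the frames the quotient metric from $\mathcal O_d$. The geodesics from $V_0$ are the curves $e^{t\Omega}V_0$, where $\Omega$ is skew-symmetric with zero lower right $(d-k)\times(d-k)$ block (Edelman et al., 1998). These $\Omega$ form a space of dimension $D$.

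Any frame in the component of $V_0$ is reached by rotating a subspace of dimension at most $2k$. Its distance from $V_0$ is thus at most $\pi\sqrt{2k}$, so it equals $e^\Omega V_0$ for such an $\Omega$ with $\|\Omega\|_F\le\pi\sqrt{2k}$. The map $\Omega\mapsto e^\Omega V_0$ is $1$-Lipschitz, and there are at most two components. Hence $2(14\sqrt\Delta/\eta)^D$ Frobenius balls of radius $\eta\sqrt{k/\Delta}$ cover the frames. By invariance, each such ball has measure at least $k/M$.

With probability at least $1-e^{-k}$, one of the $M$ frames lies in the ball around $U$. All but $\eta k$ of its columns are near. By part 3 of Lemma 2 and Markov's inequality, with probability $1-o(1)$ the output of Algorithm 2 satisfies
$$|A|+|F|\ge(1-\sqrt\eta)k.$$

Now $\log M=(1+o(1))kW$ and $nJ\ge(1+\varepsilon)W$. Fix $\delta>0$. By (16), the expected number of drawn frames that satisfy this inequality and have $|F|\ge\delta k$ is at most
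$$M\,3^k\,e^{-(1+\varepsilon\delta-o(1))kW}\to0.$$
So the output has $|A|=(1-o(1))k$ with probability $1-o(1)$. Each column in $A$ is within $o(1)$ of some $u_i$, and by orthogonality these $u_i$ are distinct. The loss is bounded by $4$, so its expectation tends to $0$. ∎

## D Proof of the theorem of Section 5

Let $C_i=\{t:\sigma_t=i\}$ be the true clusters, and put
$$N=\frac nk,\qquad\gamma=\Delta^{-1/4},\qquad\psi(x)=\frac{x-\log(1+x)}2,\qquad\Sigma=\frac\tau{2\nu}-\psi(\tau).$$
Then $N\log k\sim\tau d/(2\nu)$, and $\Sigma$ has the sign of $\tau_\nu-\tau$.

For a nonempty set $B\subseteq[n]$, define
$$x_B=|B|^{-1/2}\sum_{t\in B}y_t,\qquad\beta_B=|B|\Delta/d.$$
Consider the hypothesis that the samples in $B$ share one random center. Its likelihood ratio against pure noise is
$$\Lambda(B)=(1+\beta_B)^{-d/2}\exp\Big(\frac{\beta_B|x_B|^2}{2(1+\beta_B)}\Big),\qquad\Lambda(\emptyset)=1.$$

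Call $S\subseteq[n]$ *plausible* if $\big||S|/N-1\big|\le\gamma$ and
$$\big||x_B|^2/d-1-\beta_B\big|\le\gamma\quad\text{for all nonempty }B\subseteq S.$$
In that case $\log\Lambda(B)=d\psi(\beta_B)+o(d)$ for all $B\subseteq S$.

With probability $1-o(1)$, all cluster sizes lie in $(1\pm\gamma)N$. Given the labels, a subset $B$ of a true cluster has $x_B\sim N(0,(1+\beta_B)I_d)$. Since $k2^{2N}e^{-c\gamma^2d}\to0$, all true clusters are plausible with probability $1-o(1)$.

Call $(U,\sigma)$ *regular* if $U$ is incoherent and all cluster sizes lie in $(1\pm\gamma)N$. Given a regular pair, every $B$ with $|B|\le2N$ has $x_B\sim N(\mu_B,I_d)$, where
$$|\mu_B|^2=\frac\Delta{|B|}\sum_i|B\cap C_i|^2+o(d)\le\Delta\max_i|B\cap C_i|+o(d).\tag{17}$$
We also use the following consequence of Hölder's inequality. For any event $E$ and $t\ge0$,
$$\Pr\nolimits_{N(0,I)}(E)\le e^{-t}\quad\Longrightarrow\quad\Pr\nolimits_{N(\mu,I)}(E)\le e^{-t+\sqrt{2t}\,|\mu|}.\tag{18}$$

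The *core* of $S$ is the union $B$ of those sets $S\cap C_i$ that have at least $\gamma N$ elements. Put $w(S)=|B|/|S|$. Sets of size at most $2N$ have at most $(k+1)^{2/\gamma}2^{4N/\gamma}=e^{o(d)}$ possible cores.

**Lemma 5.** *Given a regular $(U,\sigma)$, the expected number of plausible sets with $w(S)=w$ is at most $e^{(1-w)\Sigma d+o(d)}$, uniformly in $w$.*

*Proof.* We have $\binom nj\le k^je^N$. So the number of sets of admissible size with $w(S)=w$ is at most
$$\exp\Big((1-w)\frac{\tau d}{2\nu}+o(d)\Big).$$
This settles the case $w=1$. Otherwise fix such a set $S$, with core $B$. If $S$ is plausible, convexity of $\psi$ gives
$$\log\frac{\Lambda(S)}{\Lambda(B)}\ge d\big(\psi(\tau)-\psi(w\tau)\big)-o(d)\ge(1-w)\psi(\tau)d-o(d).$$
Given the samples in $B$, this ratio depends only on $x_{S\setminus B}$. It has mean $1$ when that vector is standard normal. By (17), $|\mu_{S\setminus B}|^2=o(d)$. Markov's inequality and (18) show that $S$ is plausible with probability at most $e^{-(1-w)\psi(\tau)d+o(d)}$. Multiplying the two bounds proves the lemma. ∎

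There are only $O(N^2)=e^{o(d)}$ possible values of $w$, so we may sum this bound over them.

**Proof of Theorem 3.** (1) Here $\Sigma>0$. Fix $0<\delta<1$, and then a sufficiently small $\delta'>0$. Call a plausible set $S$ *informative* if
$$w(S)\ge\delta'\qquad\text{or}\qquad\max_i\langle x_S/|x_S|,u_i\rangle\ge\delta.$$
We count such sets given a regular pair. By Lemma 5, the expected number with $w(S)\ge\delta'$ is at most $e^{(1-\delta')\Sigma d+o(d)}$.

If $w(S)<\delta'$, then (17) gives $|\mu_S|^2\le2\tau\delta'd$. For a standard normal $x_S$, the direction of $x_S$ is uniform and independent of $\Lambda(S)$. Under that law, Markov's inequality and (14) show that the event
$$\log\Lambda(S)\ge\psi(\tau)d-o(d),\qquad\max_i\langle x_S/|x_S|,u_i\rangle\ge\delta$$
has probability at most $e^{-(\psi(\tau)+\delta^2/3)d}$. By (18), the true mean increases this bound by a factor at most $e^{C\sqrt{\delta'}d}$. There are at most $e^{\tau d/(2\nu)+o(d)}$ sets to consider.

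It follows that, with probability $1-o(1)$, there are at most $e^{\Sigma d+o(d)}$ plausible sets and at most $e^{(\Sigma-c')d}$ informative sets. Here $c'>0$ depends on $\delta$ and $\delta'$.

Now draw $(U',\sigma')$ from the posterior given $Y$, and let $C_1'$ be its first cluster. Comparing with pure noise,
$$I(\sigma;Y)\le\mathbb E\sum_i\log\Lambda(C_i)=kd\,(\psi(\tau)+o(1)).$$
By subadditivity of entropy and symmetry of the labels,
$$H(C_1'\mid Y,U,\sigma)=H(C_1\mid Y)\ge\frac{n\log k-I(\sigma;Y)}k\ge\Sigma d-o(d).\tag{19}$$

On the other hand, $C_1'$ is plausible with probability $1-o(1)$. When it is, and the two counts hold, we describe it by saying whether it is informative and giving its index in the corresponding list. Otherwise we give its size and its elements, at a cost of at most $\log(n+1)+|C_1'|\log k+N$. By the Cauchy–Schwarz inequality, this exceptional case contributes $o(d)$. Hence
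$$H(C_1'\mid Y,U,\sigma)\le\Sigma d-c'd\,\Pr(C_1'\text{ is informative})+o(d).$$
Comparing with (19), $C_1'$ is informative with probability $o(1)$.

Given $(Y,\sigma')$, and with $\beta=\beta_{C_1'}$, we have
$$u_1'=\frac{\sqrt{\beta/d}}{1+\beta}\,x_{C_1'}+\frac{g'}{\sqrt{d(1+\beta)}},$$
where $g'\sim N(0,I_d)$ is independent of $U$. Since $\delta$ is arbitrary, $\max_l\langle u_1',u_l\rangle_+\to0$ in probability. As in Appendix B, Lemma 4 gives $R(n)\to1$.

Since $\delta'$ is arbitrarily small, also $\mathbb E\max_l|C_1'\cap C_l|/N\to0$. So $\omega\to0$ in Lemma 4 for the matrix with columns $\mathbf 1_{C_i}/\sqrt N$. A clustering $(\hat C_i)$ of expected accuracy $\alpha$ yields the estimate with columns $\alpha\mathbf 1_{\hat C_i}/\sqrt N$, whose expected loss is $1-\alpha^2$. Hence $\alpha\to0$.

(2) Here $\Sigma<0$. We condition on a regular pair; each of the following statements holds with probability $1-o(1)$.

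By Lemma 5, every plausible set $S$ has $w(S)=1-o(1)$. By Gaussian concentration and a union bound, all $e^{o(d)}$ nonempty cores satisfy $|x_B|^2=d+|\mu_B|^2+o(d)$. The core of a plausible set also satisfies $|x_B|^2=d+\Delta|B|+o(d)$. Then (17) gives
$$\sum_i|B\cap C_i|^2=(1-o(1))|B|^2.$$
So every plausible set differs from some true cluster in $o(N)$ elements.

Choose any partition of the samples into $k$ plausible sets. The true partition is one, and distinct parts correspond to distinct clusters. The accuracy is therefore $1-o(1)$.

For each part $S$, output
$$\hat u_S=\frac{\sqrt{\tau/d}}{1+\tau}\,x_S.$$
If no such partition exists, output zeros. For a fixed set $S$ within $o(N)$ elements of $C_i$, we have $|\mu_S-\sqrt{\tau d}\,u_i|=o(\sqrt d)$. There are $e^{o(d)}$ such sets, so Gaussian concentration gives, for all of them at once,
$$|\hat u_S-u_i|^2=\frac1{(1+\tau)^2}+\frac\tau{(1+\tau)^2}+o(1)=\frac1{1+\tau}+o(1).$$
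The outputs have bounded norm by plausibility. Hence $\limsup R(n)\le1/(1+\tau)$.

For the reverse inequality, reveal the labels and draw $U'$ from the posterior given $(Y,\sigma)$. Given $\sigma$, the pairs $(u_i,u_i')$ are independent and Gaussian, with cross-covariance $\frac{\beta_{C_i}}{1+\beta_{C_i}}I_d/d$. Thus, with probability $1-o(1)$,
$$\langle u_i',u_l\rangle=\frac\tau{1+\tau}\mathbf 1_{i=l}+o(1)\qquad\text{for all }i,l.$$
So $\omega\to\tau/(1+\tau)$, and Lemma 4 gives $\liminf R(n)\ge1/(1+\tau)$. ∎
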